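\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp Convergence Rates of Successive Convexification\\ in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many successions the continuous-time Successive Convexification (\texttt{SCvx}) algorithm needs to locate the switching times of an optimal control. On a fixed grid, the algorithm is known to converge superlinearly to suitable bang-bang solutions. In continuous time we find three regimes near a regular local minimizer. If the controls enter the dynamics additively, the cost error decays geometrically. If an input vector field varies along itself at a switch, the worst-case error after $k$ successions has exact order $k^{-2}$. If there is also an interior control that enters nonlinearly, and the solver returns extreme solutions, the exact order is $k^{-1}$. The lower bounds hold for every problem in these classes and for every rule for choosing the trust region radius. They are caused by the two supremum norms in the algorithm. With an $L_p$ penalty on the virtual control, the second rate becomes $k^{-2p/(p-1)}$. With an $L_1$ penalty and a mixed $L_1$--$L_2$ trust region, convergence is geometric in all three regimes. An explicit example exhibits the slow rates along single runs.
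\end{abstract}

\section{INTRODUCTION}

In this paper, we ask how fast the \texttt{SCvx} algorithm of Mao, Szmuk and A\c{c}\i kme\c{s}e~\cite{mao16} can move a switch. The algorithm linearizes the dynamics, solves a convex subproblem to optimality, and accepts or rejects the step by a ratio test. It was posed in continuous time so that its guarantees would not depend on a grid. That formulation uses the supremum norm twice, in the trust region on the control and in the penalty on the virtual control. However, many optimal controls are bang-bang. Two bang-bang controls with different switching times stay far apart in the supremum norm, no matter how close those times are.

The analysis in~\cite{mao16} gives no rate. Bonalli, Lew and Pavone~\cite{bonalli} later proved, for a related continuous-time scheme, that accumulation points satisfy the maximum principle. The known rates for \texttt{SCvx} concern the discretized problem. Superlinear convergence was stated in~\cite{mao18} under a vertex condition motivated by the bang-bang principle. The argument was repaired in~\cite{luo}, using a theorem of Zhang~\cite{zhang}. The authors of~\cite{luo} observe that the vertex condition is restrictive, and they propose finding the rate under weaker assumptions.

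Slow progress has also been reported. The crawling phenomenon of Reynolds and Mesbahi~\cite{crawl}, discussed further in~\cite{oguri}, is the closest precedent for our lower bounds. It is related to the Maratos effect~\cite{maratos}, which can reduce a nonsmooth trust region method to linear convergence~\cite{yuan}. These results are finite dimensional, as is the $1/k$ zigzagging of the conditional gradient method~\cite{canon}. The closest precedent for our upper bounds is the geometric convergence of conditional gradient methods on convex bang-bang problems, due to Dunn~\cite{dunn} and extended by Kunisch and Walter~\cite{kw}. We borrow their use of quadratic growth in $L_1$. Our setting also has non-convexity, terminal constraints, and iterates that violate the dynamics.

A scaling argument suggests what to expect. Suppose that a switch is misplaced by $h$. A step of radius $\varDelta$ changes the control by $\varDelta$ on an interval of length about $h$, and it gains about $\varDelta h^2$. If the control is additive, the pointwise linearization error is about $\varDelta^2h^2$. If the control multiplies the state, this error is about $\varDelta^2h$. On an arc where another control is interior, the subproblem moves that control by the full radius, and the error is about $\varDelta^2$. The ratio test should therefore allow radii of order $1$, $h$ and $h^2$, respectively. About $1/\varDelta$ steps are needed to flip the control.

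We prove that this prediction is correct. To our knowledge, the following results are new: 1) local convergence rates for continuous-time \texttt{SCvx}, with any $L_p$ penalty (Theorem~\ref{thm:upper}); 2) matching lower bounds for each individual problem, which show that halving a switching error $h$ can take order $1/h$ or $1/h^2$ successions (Theorems~\ref{thm:lower} and~\ref{thm:every}); 3) a choice of norms that restores geometric convergence without second derivatives (Theorem~\ref{thm:remedy}).

\section{SUCCESSIVE CONVEXIFICATION}

\subsection{Problem Formulation}

The control $u=(a,b)$ takes values in $U=[0,1]^{m_a}\times V$, where $V\subset\mathbb R^{m_b}$ is convex and compact. The component $a$ will be bang-bang at the solution, and $b$ will be interior. We allow $m_b=0$. The dynamics are given by
\[
f(x,u,t)=f_0(x,b,t)+\sum_{j=1}^{m_a}a_j\,g_j(x,t),
\]
where $f_0$ and the $g_j$ are defined everywhere and are of class $C^3$. Let $\mathcal U$ be the set of measurable functions $[0,T]\to U$.

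\begin{problem}[\textbf{NCOCP}]\label{prob:N}
Minimize $\varphi\cdot x(T)$ over $u\in\mathcal U$ and absolutely continuous $x:[0,T]\to\mathbb R^n$, subject to
\[
\dot x=f(x,u,t)\ \text{ a.e.},\qquad x(0)=x_0,\qquad Mx(T)=x_f .
\]
Here $\varphi\in\mathbb R^n$, and $M$ has full row rank. The terminal constraint may be absent.
\end{problem}

A running cost of the same form as $f$ can be carried as an extra state. We impose no path constraints on the state. The argument $t$ is usually omitted, and integrals are over $[0,T]$ unless indicated. For a control increment $w=(w_a,w_b)$, we write $w_j$ for the components of $w_a$, and we define
\[
\|w\|_\diamond=\|w_a\|_1+\|w_b\|_2 .
\]

\subsection{Algorithm Description}

\paragraph{1) Penalized cost.}
Fix $p\in[1,\infty]$, and let $1/p+1/q=1$. Let $\gamma(r)$ be the $L_p$ norm of $t\mapsto\sum_i|r_i(t)|$, and let $\gamma^*$ be the associated dual norm on $L_q$. The penalty of~\cite{mao16} is the case $p=\infty$.

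A pair $z=(x,u)$ is \emph{admissible} if $u\in\mathcal U$, $\dot x\in L_p$, and $x$ satisfies the boundary conditions. Its \emph{defect} and its penalized cost are
\[
r=\dot x-f(x,u),\qquad J(z)=\varphi\cdot x(T)+\lambda\gamma(r).
\]
An admissible pair is \emph{feasible} if $r=0$.

\paragraph{2) Linearization, virtual control and trust region.}
At an admissible $z$, put $A=f_x(x,u)$ and $B=f_u(x,u)$.

\begin{problem}[\textbf{COCP}]\label{prob:C}
Minimize $L=\varphi\cdot(x(T)+d(T))+\lambda\gamma(v)$ over $(d,w,v)$, subject to
\begin{gather}
\dot d=Ad+Bw+v-r,\qquad d(0)=0,\qquad Md(T)=0,\qquad u+w\in\mathcal U,\notag\\
\|w\|_\infty\le\varDelta .\label{eq:tr}
\end{gather}
\end{problem}

The pointwise norm in~\eqref{eq:tr} is Euclidean. The virtual control $v$ acts on all states. We write the affine term as $-r$, following~\cite{mao18}, so that $L=J(z)$ at the null step $(0,0,r)$. We will also consider the trust region
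\begin{equation}\label{eq:tr2}
\|w\|_\diamond\le\varDelta .
\end{equation}

\paragraph{3) The \texttt{SCvx} algorithm.}
The inputs are an admissible $z^1$, a positive initial radius, a floor $\varDelta_l\ge0$, and parameters $0<\rho_0<\rho_1<\rho_2<1$ and $\alpha>1$. At $z=z^k$, the algorithm of~\cite{mao16} proceeds as follows.
\begin{description}
\item[Step 1.] Solve Problem~\ref{prob:C}, and put $z^+=(x+d,u+w)$.
\item[Step 2.] Compute the predicted decrease $\ell=J(z)-L\ge0$. Stop if $\ell=0$. Otherwise put $\rho=(J(z)-J(z^+))/\ell$.
\item[Step 3.] If $\rho<\rho_0$, divide $\varDelta$ by $\alpha$ and return to Step 1. Otherwise accept $z^{k+1}=z^+$. Then divide $\varDelta$ by $\alpha$ if $\rho<\rho_1$, or multiply it by $\alpha$ if $\rho\ge\rho_2$. Finally, replace $\varDelta$ by $\max\{\varDelta,\varDelta_l\}$.
\end{description}
A \emph{succession} is an accepted step. As in~\cite{mao16}, we consider runs in which each subproblem attains its minimum. The last remark of Section~\ref{sec:analysis} explains when this is automatic.

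The linearization error of a step is
\[
R=f(x+d,u+w)-f(x,u)-Ad-Bw .
\]
The new defect is $r^+=v-R$. Hence
\begin{equation}\label{eq:ratio}
J(z)-J(z^+)=\ell-\lambda\big(\gamma(r^+)-\gamma(v)\big),\qquad \rho\ge1-\lambda\gamma(R)/\ell ,
\end{equation}
and the inequality is an equality when $v=0$. For $x$ and $d$ in a bounded set, Taylor's formula gives
\begin{equation}\label{eq:R}
|R|\le C\big(|d|^2+|d||w_a|+|w_b|^2\big).
\end{equation}
The middle term is absent if no $g_j$ depends on $x$.

\section{CONVERGENCE ANALYSIS}\label{sec:analysis}

Fix a feasible pair $z^*=(x^*,u^*)$, and write $\delta z=(\delta x,\delta u)=z-z^*$. A star on a derivative means evaluation along $z^*$. We write $X\lesssim Y$ if $X\le CY$ for a constant that depends only on the problem, on $z^*$, and on the parameters of the algorithm. We write $X\asymp Y$ if the reverse bound also holds.

\subsection{Assumptions and Exactness of the Penalty}

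\begin{assumption}[\textbf{Regular switches}]\label{as:1}
There is a vector $\nu^*$ with the following property. Let
\[
-\dot\psi^*=A^{*\top}\psi^*,\qquad \psi^*(T)=\varphi+M^\top\nu^*,\qquad \sigma_j^*=\psi^*\cdot g_j(x^*).
\]
The zeros of the functions $\sigma_j^*$ form a finite nonempty set $\{\tau_i\}\subset(0,T)$. At $\tau_i$ exactly one of them, $\sigma^*_{j(i)}$, vanishes, and $\beta_i=|\dot\sigma^*_{j(i)}(\tau_i)|>0$. Moreover, $a_j^*=1$ where $\sigma_j^*<0$, and $a_j^*=0$ where $\sigma_j^*>0$.
\end{assumption}

Put $H(x,u,t)=\psi^*(t)\cdot f(x,u,t)$ and $\bar g_i=g_{j(i)}(x^*(\tau_i),\tau_i)$.

\begin{assumption}[\textbf{Interior control}]\label{as:2}
If $m_b\ge1$, then $b^*$ takes values in a compact subset of the interior of $V$, and $H_b^*=0$. The matrix $H_{bb}(x^*(t),u,t)$ is positive definite for all $(u,t)\in U\times[0,T]$.
\end{assumption}

\begin{assumption}[\textbf{Normality}]\label{as:3}
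Let $-\dot\psi=A^{*\top}\psi$ and $\psi(T)=M^\top\nu$. If $\psi(\tau_i)\cdot\bar g_i=0$ for all $i$, and $f_b^{*\top}\psi=0$ a.e., then $\nu=0$.
\end{assumption}

\begin{assumption}[\textbf{Quadratic growth}]\label{as:4}
We have $\varphi\cdot\delta x(T)\gtrsim\|\delta u\|_\diamond^2$ for all feasible $z$ with $\|\delta u\|_1$ sufficiently small.
\end{assumption}

Conditions of this kind are standard in the second-order theory of broken extremals~\cite{asz,om}. Assumption~\ref{as:3} says that the switching times and $b$ together control the terminal constraint to first order. All four assumptions are in force from now on.

Define
\[
G(a)=\sum_j\int\sigma_j^*\,\delta a_j=\sum_j\int|\sigma_j^*||\delta a_j|,\qquad
P(b)=\int\big[H(x^*,a^*,b)-H(x^*,a^*,b^*)\big]\ge0 .
\]
For scalar functions $\sigma,y$ and any $s>0$, we have
\begin{equation}\label{eq:tub}
\|y\|_1\le\|y\|_\infty\operatorname{meas}\{|\sigma|\le s\}+s^{-1}\int|\sigma||y| .
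\end{equation}
Assumption~\ref{as:1} gives $\operatorname{meas}\{|\sigma_j^*|\le s\}\lesssim s$. Taking $s=\sqrt{G(a)}$ in~\eqref{eq:tub}, we obtain
\begin{equation}\label{eq:G}
\|\delta a\|_1^2\lesssim G(a)\qquad\text{for all }u\in\mathcal U .
\end{equation}
We also define
\[
\pi(\psi,r)=\lambda\gamma(r)+\int\psi\cdot r,\qquad
Q\big((y,w),(y',w')\big)=\int\big(y^\top H^*_{xx}y'+y^\top H^*_{xu}w'+y'^\top H^*_{xu}w\big).
\]

\begin{lemma}\label{lem:exact}
There are $\lambda_0>\gamma^*(\psi^*)$ and $\delta_0>0$ with the following property. Let $\lambda\ge\lambda_0$, and let $z$ be admissible with $\|\delta u\|_\diamond+\gamma(r)\le\delta_0$. Then $\eps=\eps(z):=J(z)-J(z^*)$ satisfies
\begin{gather}
\|\delta x\|_\infty^2+\|\delta u\|_\diamond^2+\gamma(r)+G(a)\lesssim\eps,\label{eq:growth}\\
\eps=G(a)+P(b)+\tfrac12Q(\delta z,\delta z)+\pi(\psi^*,r)+O(\eps^{3/2}).\label{eq:expand}
\end{gather}
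\end{lemma}

\begin{proof}
We first restore feasibility by the classical Lyusternik--Graves iteration. Let $x_u$ solve the dynamics from $x_0$, and put $F(u)=Mx_u(T)-x_f$.

The convex set $F'(u^*)(\mathcal U-u^*)$ contains $0$ in its interior. Otherwise there is $\nu\ne0$ such that the function $\psi$ of Assumption~\ref{as:3} satisfies $\int\psi\cdot B^*(u-u^*)\ge0$ for all $u\in\mathcal U$. This forces $f_b^{*\top}\psi=0$. It also forces the continuous function $\psi\cdot g_{j(i)}(x^*)$ to be nonnegative on one side of $\tau_i$ and nonpositive on the other. That contradicts Assumption~\ref{as:3}.

Hence there are finitely many fixed $u_l\in\mathcal U$ such that we can always write
\[
-F(u)=\sum_l\theta_lF'(u^*)(u_l-u^*),\qquad\theta_l\ge0,\qquad\sum_l\theta_l\lesssim|F(u)| .
\]
For $u$ near $u^*$, the control $u'=u+\sum_l\theta_l(u_l-u)$ lies in $\mathcal U$ and satisfies
\[
\|u'-u\|_\infty\lesssim|F(u)|,\qquad |F(u')|\le C|F(u)|\big(\|\delta u\|_1+|F(u)|\big)\le\tfrac12|F(u)| .
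\]
Iterating gives $\tilde u\in\mathcal U$ with $F(\tilde u)=0$ and $\|\tilde u-u\|_\infty\lesssim|F(u)|$.

By Gr\"onwall's inequality, $\|x-x_u\|_\infty\lesssim\gamma(r)$, so $|F(u)|\lesssim\gamma(r)$. Assumption~\ref{as:4} applied to $\tilde u$ now gives
\[
\varphi\cdot\delta x(T)\ge c\|\delta u\|_\diamond^2-C\gamma(r),
\]
with $c,C>0$ independent of $\lambda$. For $\lambda\ge C+1$ we get $\|\delta u\|_\diamond^2+\gamma(r)\lesssim\eps$. Gr\"onwall's inequality then bounds $\delta x$.

Since $M\delta x(T)=0$, we have
\[
\varphi\cdot\delta x(T)=\psi^*(T)\cdot\delta x(T)=\int\big[H(x,u)-H(x^*,u^*)-H_x^*\cdot\delta x+\psi^*\cdot r\big].
\]
Expand $H(x,u)$ in $x$ around $x^*$. Use $H_x(x^*,u)-H_x^*=H^*_{xu}\delta u+O(|\delta b|^2)$ and $H_{xx}(x^*,u)=H^*_{xx}+O(|\delta u|)$. This gives~\eqref{eq:expand}. As $P\ge0$, $\pi(\psi^*,r)\ge0$ and $|Q(\delta z,\delta z)|\lesssim\eps$, it also gives $G(a)\lesssim\eps$.
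\end{proof}

Fix $\lambda\ge\lambda_0$. Let $\mathcal N$ be the set of pairs as in Lemma~\ref{lem:exact} with $\eps\le\eps_0$. The number $\eps_0\in(0,1]$ will be decreased finitely many times. All $o(\cdot)$ terms refer to $\eps\to0$ and are uniform.

\subsection{The Convex Subproblem}

Let $z\in\mathcal N$. For a vector $\nu$, define
\[
-\dot\psi_\nu=A^\top\psi_\nu,\qquad\psi_\nu(T)=\varphi+M^\top\nu,\qquad\sigma_\nu=B^\top\psi_\nu,\qquad\omega=\sqrt\eps+|\nu-\nu^*| .
\]
We denote the $a$-components of $\sigma_\nu$ by $\sigma_{\nu,j}$, and its $b$-part by $\sigma_{\nu,b}$. Since $\|A-A^*\|_1\lesssim\sqrt\eps$,
\begin{equation}\label{eq:close}
\|\psi_\nu-\psi^*\|_\infty+\max_j\|\sigma_{\nu,j}-\sigma_j^*\|_\infty+\|\sigma_{\nu,b}\|_2\lesssim\omega .
\end{equation}
We can therefore fix $\omega_0>0$ such that $\omega\le\omega_0$ has two consequences. First, $\pi(\psi_\nu,\cdot)\gtrsim\gamma(\cdot)$. Second, $|\sigma_{\nu,l}|\gtrsim1$ on a fixed neighborhood of $\tau_i$ whenever $l\ne j(i)$. We take $\eps_0\le\omega_0^2$.

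Differentiating $\psi_\nu\cdot d$ shows that, for every $\nu$,
\begin{equation}\label{eq:ident}
\ell=\pi(\psi_\nu,r)-\pi(\psi_\nu,v)-\int\sigma_\nu\cdot w .
\end{equation}
Let $W$ be the set of $w$ in the trust region with $u+w\in\mathcal U$. Lemmas~\ref{lem:dual}--\ref{lem:trap} apply to both trust regions~\eqref{eq:tr} and~\eqref{eq:tr2}.

\begin{lemma}\label{lem:dual}
A solution of Problem~\ref{prob:C} has a multiplier $\nu$ such that $\gamma^*(\psi_\nu)\le\lambda$ and
\begin{equation}\label{eq:dual}
\ell=\pi(\psi_\nu,r)+\max_{w'\in W}\Big(-\int\sigma_\nu\cdot w'\Big).
\end{equation}
Both terms are nonnegative. Moreover,
\begin{equation}\label{eq:sign}
\sigma_{\nu,j}w_j\le0\ \text{ a.e.},\qquad\sum_j\int|\sigma_{\nu,j}||w_j|\le\ell .
\end{equation}
If $\omega\le\omega_0$, then $v=0$ and $\gamma(r)\lesssim\ell$.
\end{lemma}

\begin{proof}
Replace the constraint $Md(T)=0$ by $Md(T)=\xi$. The virtual control makes the subproblem feasible for every $\xi$. Its value is convex in $\xi$ and finite at $0$, so it has a subgradient $-\nu$ there. The solution then minimizes $\int\sigma_\nu\cdot w+\pi(\psi_\nu,v)$ over $w\in W$ and all $v$.

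By homogeneity in $v$, we get $\gamma^*(\psi_\nu)\le\lambda$ and $\pi(\psi_\nu,v)=0$. Now~\eqref{eq:dual} follows from~\eqref{eq:ident}. Setting $w_j$ or $w_b$ to zero on any measurable set keeps $w$ in $W$, which gives~\eqref{eq:sign}. The last claim follows from the choice of $\omega_0$.
\end{proof}

The next lemma is the main tool. Without convexity, $u^*-u$ need not be a descent direction. We use instead a bang-bang control whose switches lie slightly closer to the optimal ones.

\begin{lemma}\label{lem:key}
Let $z\in\mathcal N$ with $\eps>0$, and let $\gamma^*(\psi_\nu)\le\lambda$. Then there is $\hat w$ with $u+\hat w\in\mathcal U$ such that
\[
\|\hat w\|_\diamond\lesssim\omega,\qquad \pi(\psi_\nu,r)-\int\sigma_\nu\cdot\hat w\gtrsim\omega^2 .
\]
\end{lemma}

\begin{proof}
Put $\eta=|\nu-\nu^*|$. The hypothesis implies $\eta\lesssim1$ and $\pi(\psi_\nu,r)\ge0$. Let $K$ be a large constant, to be fixed in Case 1.

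\emph{Case 1: $\eta\ge K\sqrt\eps$.} Let $-\dot\psi^\circ=A^{*\top}\psi^\circ$ with $\psi^\circ(T)=M^\top(\nu-\nu^*)$, and put $\sigma^\circ=B^{*\top}\psi^\circ$. Then
\[
\|\sigma_{\nu,j}-\sigma_j^*-\sigma_j^\circ\|_\infty+\|\sigma_{\nu,b}-\sigma_b^\circ\|_2\lesssim\sqrt\eps .
\]
By Assumption~\ref{as:3} and finite dimensionality, there is a constant $c_1>0$ such that either $|\sigma^\circ_{j(i)}(\tau_i)|\ge c_1\eta$ for some $i$, or $\|\sigma_b^\circ\|_2\ge c_1\eta$.

Suppose that $\sigma_j^\circ(\tau_i)\ge c_1\eta$, where $j=j(i)$. The functions $\sigma_j^*$ and $\sigma_j^\circ$ are uniformly Lipschitz. For $c_2$ small and $K$ large, we thus have $\sigma_{\nu,j}\ge c_1\eta/2$ when $|t-\tau_i|\le c_2\eta$. On one half $I$ of this interval, $a_j^*=1$. Take $\hat w_j=-a_j$ on $I$, and let $\hat w$ vanish otherwise. The claim follows because $\int_Ia_j\ge c_2\eta-C\sqrt\eps\ge c_2\eta/2$. For the opposite sign, take $\hat w_j=1-a_j$ on the other half.

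If $\|\sigma_b^\circ\|_2\ge c_1\eta$, take $\hat w=(0,-\delta b-c_3\sigma_b^\circ)$. For $c_3$ small we have $u+\hat w\in\mathcal U$. For $K$ large,
\[
-\int\sigma_\nu\cdot\hat w\ge c_3c_1^2\eta^2-C\eta\sqrt\eps\gtrsim\eta^2 .
\]

\emph{Case 2: $\eta<K\sqrt\eps$.} Now $\omega^2\asymp\eps$. Let $S=\{|\delta b|>\eps^{1/4}\}$, and let $\theta\in(0,\frac12]$ be a small constant. We have $\sigma_{\nu,b}=H_b(x^*,u)+O(\sqrt\eps)$. Assumption~\ref{as:2} therefore gives $\sigma_{\nu,b}\cdot\delta b\gtrsim|\delta b|^2$ on $S$. If $\int_S|\delta b|^2\ge\theta\eps$, then $\hat w=(0,-\mathbf 1_S\delta b)$ works. Assume the contrary. Then
\begin{equation}\label{eq:bpart}
\int H_b(x^*,u)\cdot\delta b\ge2P(b)-C\int|\delta b|^3\ge2P(b)-C\theta\eps-o(\eps).
\end{equation}

Let $I_i=[\tau_i-\eps^{1/4},\tau_i+\eps^{1/4}]$ and $\mu_i=\int_{I_i}\delta a_{j(i)}=O(\sqrt\eps)$. Let $a'$ be the bang-bang control obtained from $a^*$ by moving each switch so that
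\[
\int_{I_i}(a'-a^*)_{j(i)}=(1-\theta)\mu_i .
\]
Put $b'=b^*+(1-\theta)\delta b$ and $\hat w=(a',b')-u$. Then $\|\hat w\|_\diamond\lesssim\sqrt\eps$.

The function $\delta a_{j(i)}$ is bounded by $1$ and has opposite signs on the two sides of $\tau_i$. One side therefore carries mass at least $|\mu_i|$, and $\int_{I_i}|t-\tau_i||\delta a_{j(i)}|\ge\mu_i^2/2$. Consequently,
\begin{equation}\label{eq:apart}
G(a')=(1-\theta)^2\sum_i\tfrac12\beta_i\mu_i^2+o(\eps)\le(1-\theta)^2G(a)+o(\eps).
\end{equation}

Let $\hat d$ solve $\dot{\hat d}=A\hat d+B\hat w$ with $\hat d(0)=0$. Put $(y,\xi)=(\hat d,\hat w)+\theta\,\delta z$. We claim that
\begin{equation}\label{eq:claim}
|y(T)|=o(\sqrt\eps),\qquad Q\big(\delta z,(y,\xi)\big)=o(\eps).
\end{equation}
Note that $\xi_b=0$ and $\int_{I_i}\xi_{j(i)}=0$. Thus $Y_i(t)=\int_{I_i\cap[0,t]}\xi_{j(i)}$ is $O(\sqrt\eps)$ and vanishes outside $I_i$. Off the intervals $I_i$ with $j(i)=j$, we have $|\sigma_j^*|\gtrsim\eps^{1/4}$. Since $G(a)\lesssim\eps$, both $\delta a_j$ and $\xi_j$ have $L_1$ norm $O(\eps^{3/4})$ there.

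Both $\delta z$ and $(\hat d,\hat w)$ satisfy the dynamics linearized at $z^*$, up to errors of $L_1$ norm $O(\eps)$. Hence $\tilde y=y-\sum_i\bar g_iY_i$ satisfies $\|\dot{\tilde y}-A^*\tilde y\|_1\lesssim\eps^{3/4}$, and so $\|\tilde y\|_\infty\lesssim\eps^{3/4}$. This proves the first part of~\eqref{eq:claim}. It also gives $\|y\|_2=o(\sqrt\eps)$, so the terms of $Q(\delta z,(y,\xi))$ with $H^*_{xx}$ or $H^*_{xb}$ are $o(\eps)$.

The functions $H^*_{xa_j}$ are continuous. With $\chi_i=H^*_{xa_{j(i)}}(\tau_i)$, integration by parts gives
\begin{align*}
Q\big(\delta z,(y,\xi)\big)&=\sum_i\chi_i\cdot\int_{I_i}\big(\delta x\,\dot Y_i+\bar g_iY_i\,\delta a_{j(i)}\big)+o(\eps)\\
&=-\sum_i\chi_i\cdot\int_{I_i}Y_i\big(\delta\dot x-\bar g_i\,\delta a_{j(i)}\big)+o(\eps).
\end{align*}
By the linearized dynamics, $\delta\dot x-\bar g_i\delta a_{j(i)}$ has norm $o(\sqrt\eps)$ in $L_1(I_i)$. Here the contribution of $\delta b$ is $O(\eps^{5/8})$, by the Cauchy--Schwarz inequality. This proves~\eqref{eq:claim}.

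We have $\int\sigma_\nu\cdot\hat w=\psi^*(T)\cdot\hat d(T)+(\nu-\nu^*)\cdot M\hat d(T)$. The last term is $o(\eps)$, because $M\hat d(T)=My(T)$. Differentiating $\psi^*\cdot\hat d$ gives
\begin{align*}
\psi^*(T)\cdot\hat d(T)&=\int\big[(H_x(x,u)-H_x^*)\cdot\hat d+H_u(x,u)\cdot\hat w\big]\\
&=G(a')-G(a)-\theta\int H_b(x^*,u)\cdot\delta b+Q\big(\delta z,(\hat d,\hat w)\big)+O(\eps^{3/2}).
\end{align*}
Combine this with~\eqref{eq:bpart}--\eqref{eq:claim}, and then with~\eqref{eq:expand}:
\begin{align*}
-\int\sigma_\nu\cdot\hat w&\ge2\theta\big[G(a)+P(b)+\tfrac12Q(\delta z,\delta z)\big]-C\theta^2\eps-o(\eps)\\
&=2\theta\big[\eps-\pi(\psi^*,r)\big]-C\theta^2\eps-o(\eps).
\end{align*}
Finally, $\pi(\psi_\nu,r)=\pi(\psi^*,r)+o(\eps)$ and $\pi(\psi^*,r)\ge0$. Choosing first $\theta$ and then $\eps_0$ small, we obtain $\pi(\psi_\nu,r)-\int\sigma_\nu\cdot\hat w\ge\theta\eps$.
\end{proof}

We next show that a run cannot leave $\mathcal N$, however large the radius is.

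\begin{lemma}\label{lem:trap}
For a solution of Problem~\ref{prob:C} at $z\in\mathcal N$, put $N=\|w_a\|_1+\gamma(r)+\gamma(v)$. Then
\begin{align}
\ell+\gamma(v)+\|w_a\|_1^2&\lesssim\eps+\sqrt\eps\,\|w\|_\diamond,\label{eq:ap1}\\
\|w_b\|_2^2&\lesssim\gamma(R)+N^2.\label{eq:ap2}
\end{align}
If the step is accepted, then $\|w\|_\diamond^2+\ell\lesssim\eps$ and $z^+\in\mathcal N$.
\end{lemma}

\begin{proof}
By~\eqref{eq:close},
\[
-\int\sigma_{\nu^*}\cdot w=G(a)-G(a+w_a)+O(\sqrt\eps\,\|w\|_\diamond).
\]
Insert this in~\eqref{eq:ident} with $\nu=\nu^*$. Then apply~\eqref{eq:G} to $a$ and to $a+w_a$. This gives~\eqref{eq:ap1}. In particular, $d$ is uniformly bounded.

Up to $O(|d|^2+|d||w|)$, the error $R$ is the first-order Taylor remainder of $f_0(x,\cdot)$ at $b$. Taking the product with $\psi^*$ and using Assumption~\ref{as:2}, we get
\[
|w_b|^2\lesssim|R|+|d|^2+|d||w_a| .
\]
Let $E(t)=\int_0^t|w_b|^2$. For $s\le t$ we have $|d(s)|^2\lesssim E(t)+N^2$. Therefore
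\[
E(t)\lesssim\gamma(R)+N^2+\int_0^tE+N\sqrt{E(t)} .
\]
The inequalities of Young and Gr\"onwall now give~\eqref{eq:ap2}.

For an accepted step, \eqref{eq:ratio} gives $\gamma(r^+)\le\gamma(v)+\ell/\lambda$, and hence $\gamma(R)\lesssim\gamma(v)+\ell$. Then~\eqref{eq:ap1} and~\eqref{eq:ap2} give $\|w\|_\diamond^2\lesssim\eps+\sqrt\eps\|w\|_\diamond$. It follows that $\|w\|_\diamond^2+\ell+\gamma(r^+)\lesssim\eps$. Since $J(z^+)\le J(z)$, we have $z^+\in\mathcal N$ if $\eps_0$ is small.
\end{proof}

By~\eqref{eq:ap1}, the algorithm stops if $\eps=0$, that is, if $z=z^*$. We call a step \emph{regular} if its multiplier has $\omega\le\omega_0$, and \emph{short} otherwise.

\begin{lemma}\label{lem:step}
Use the trust region~\eqref{eq:tr} at $z\in\mathcal N$ with $\eps>0$, and put $D=\min\{\varDelta,1\}$. Then
\begin{equation}\label{eq:step}
\ell\gtrsim D\omega^2\ge D\eps,\qquad\|w_a\|_1^2\lesssim D\ell .
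\end{equation}
A short step satisfies $D\lesssim\ell\lesssim\eps$.
\end{lemma}

\begin{proof}
Since $U$ is bounded, $\|w\|_\infty\lesssim D$. Also, $cD\hat w\in W$ for a fixed $c\in(0,1]$, with $\hat w$ from Lemma~\ref{lem:key}. The first bound now follows from~\eqref{eq:dual}.

Put $s=\sqrt{\ell/D}\gtrsim\omega$. By~\eqref{eq:close}, $\operatorname{meas}\{|\sigma_{\nu,j}|\le s\}\lesssim s$. Then~\eqref{eq:tub} and~\eqref{eq:sign} give $\|w_j\|_1\lesssim Ds+\ell/s=2\sqrt{D\ell}$.

For a short step, the first bound gives $D\lesssim\ell$. So~\eqref{eq:ap1} gives $\ell\lesssim\eps+\sqrt\eps\,\ell$, and $\ell\lesssim\eps$ follows.
\end{proof}

\subsection{Upper Bounds}

We distinguish three types of problem, and assign an exponent $\kappa$ to each.
\begin{center}
\begin{tabular}{clcc}
\hline
Type & Condition & $\kappa$ & Rate\\
\hline
A & $m_b=0$, and either $p=1$ or no $g_j$ depends on $x$ & $0$ & geometric\\
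B & $m_b=0$, and not of type A & $1/(2q)$ & $k^{-2q}$\\
C & $m_b\ge1$ & $1$ & $k^{-1}$\\
\hline
\end{tabular}
\end{center}
The penalty of~\cite{mao16} has $q=1$. Write $\eps_k=\eps(z^k)$, and continue the sequence by zero if the run reaches $z^*$.

\begin{theorem}[\textbf{Rates}]\label{thm:upper}
Run \texttt{SCvx} from $z^1\in\mathcal N$ with the trust region~\eqref{eq:tr}. Each succession involves finitely many rejections, and the run can stop only at $z^*$. There is $c>0$, independent of $z^1$, such that
\[
\eps_{k+1}\le(1-c)^k\eps_1\quad\text{in type A},\qquad
\eps_{k+1}\le\big(\eps_1^{-\kappa}+ck\big)^{-1/\kappa}\quad\text{in types B and C}.
\]
Moreover, $\|x^k-x^*\|_\infty+\|u^k-u^*\|_\diamond\lesssim\sqrt{\eps_k}$.
\end{theorem}

\begin{proof}
We first show that, for $\varDelta\le1$,
\begin{equation}\label{eq:err}
\gamma(R)\lesssim\big(\varDelta\eps^{-\kappa}+\eps^2/\varDelta+\eps\big)\,\ell .
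\end{equation}
For a short step, \eqref{eq:ap1} gives $\|d\|_\infty\lesssim\varDelta+\eps$. So $\gamma(R)\lesssim\varDelta^2+\eps^2$, and~\eqref{eq:err} follows from $\ell\gtrsim\varDelta$.

For a regular step, $\|d\|_\infty\lesssim\|w\|_1+\gamma(r)$ and $\gamma(r)\lesssim\min\{\ell,\eps\}$. In type C this gives $\gamma(R)\lesssim\varDelta^2+\eps\ell$, and~\eqref{eq:err} follows from $\ell\gtrsim\varDelta\eps$.

If $m_b=0$, then~\eqref{eq:step} gives $\|d\|_\infty^2\lesssim(\varDelta+\eps)\ell$. By~\eqref{eq:R}, this suffices when no $g_j$ depends on $x$. Otherwise we use $\|w\|_p\le\varDelta^{1/q}\|w\|_1^{1/p}$ and~\eqref{eq:step} to bound the remaining term:
\[
\|d\|_\infty\|w\|_p\lesssim\varDelta^{1/q}(\varDelta\ell)^{1-1/(2q)}+\varDelta\ell
=\varDelta\ell\,\big[(\varDelta/\ell)^{1/(2q)}+1\big]\lesssim\varDelta\,\eps^{-1/(2q)}\ell .
\]
This covers type B and the case $p=1$, and completes the proof of~\eqref{eq:err}.

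Let $\Theta(\eps)=c_0\eps^\kappa$, with $c_0$ smaller than $1$ and than the initial radius. Choose first $c_0$ and then $\eps_0$ small. By~\eqref{eq:ratio} and~\eqref{eq:err}, every step with $\Theta/\alpha\le\varDelta\le\Theta$ has $\rho\ge\rho_1$. Such a step is accepted, and the radius is not reduced. A radius above $\Theta$ cannot drop below $\Theta/\alpha$ in one update.

The iterates stay in $\mathcal N$, and $\Theta(\eps_k)$ is nonincreasing. By induction, every radius tried at $z^k$ is at least $\Theta(\eps_k)/\alpha$. So the number of rejections is finite. The accepted step satisfies
\begin{equation}\label{eq:accept}
\eps_k-\eps_{k+1}\ge\rho_0\ell_k ,
\end{equation}
and $\ell_k\gtrsim\eps_k^{1+\kappa}$ by~\eqref{eq:step}. For $\kappa=0$ this is the claim. For $\kappa>0$ it gives $\eps_{k+1}^{-\kappa}\ge\eps_k^{-\kappa}+c$. The last assertion is~\eqref{eq:growth}.
\end{proof}

\subsection{Lower Bounds}

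In this subsection the trust region is~\eqref{eq:tr}, and its radii may be chosen in any way. We use only that each accepted step solves Problem~\ref{prob:C} and has $\rho\ge\rho_0$. Fix a switch $\tau=\tau_i$, and put $j=j(i)$ and $\Gamma=\partial_xg_j(x^*(\tau),\tau)$. We consider two situations.
\begin{description}
\item[(B)] The problem is of type B, and $\Gamma\bar g_i\ne0$.
\item[(C)] The problem is of type C, and Step 1 returns an extreme point of the solution set.
\end{description}
The inequality in (B) holds, for example, when thrust acts on a mass that it depletes. The selection in (C) is automatic when the solution is unique.

\begin{lemma}\label{lem:C}
Under (C), every accepted step from $\mathcal N$ satisfies $\|w\|_\infty^2\lesssim\ell$.
\end{lemma}

\begin{proof}
A short step has $\|w\|_\infty^2\lesssim D\lesssim\ell$. For a regular accepted step, $v=0$, and~\eqref{eq:ratio} gives $\gamma(R)\lesssim\ell$. Also $N^2\lesssim\ell$, by Lemmas~\ref{lem:dual} and~\ref{lem:step}. Hence~\eqref{eq:ap2} gives $\|w\|_\diamond^2\lesssim\ell$.

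Fix $\varrho>0$ such that $V$ contains the ball of radius $2\varrho$ about each $b^*(t)$. The set $S=\{|\delta b|\le\varrho\}$ has measure at least $T/2$ if $\eps_0$ is small. We claim that $|w|\ge\min\{\varDelta,\varrho\}$ a.e.\ on $S$.

If not, then $|w|\le\min\{\varDelta,\varrho\}-s$ on a subset of positive measure, for some $s>0$. Choose a nonzero $\zeta=(0,\zeta_b)$ supported on that subset, with $\|\zeta\|_\infty\le s$, that does not change $d(T)$. This is possible because only $n$ linear conditions are imposed. Then $w\pm\zeta$ both give solutions, contrary to extremality.

The claim gives $\|w\|_\infty\lesssim D\lesssim\|w\|_1\lesssim\sqrt\ell$.
\end{proof}

\begin{lemma}\label{lem:B}
Assume (B) or (C), fix $K>0$, and let $I=[\tau,\tau+h]$ with $h$ small. Every accepted step from a point $z\in\mathcal N$ with $\eps\le Kh^2$ satisfies
\[
\Big|\int_Iw_j\Big|\le C_K\,h^\kappa\sqrt\ell .
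\]
\end{lemma}

\begin{proof}
Under (C) this follows from Lemma~\ref{lem:C}. Assume (B), and let the constants depend on $K$. By Lemma~\ref{lem:trap}, $\ell\lesssim h^2$. A short step has $|\int_Iw_j|\lesssim hD\lesssim h\ell$, which suffices. For a regular step, $v=0$. Lemmas~\ref{lem:dual} and~\ref{lem:step}, the choice of $\omega_0$, and~\eqref{eq:ratio} then give
\begin{equation}\label{eq:facts}
\gamma(R)+\gamma(r)+\|w\|_1^2+\|d\|_\infty^2+\sum_{l\ne j}\int_I|w_l|\lesssim\ell .
\end{equation}

Choose a vector $e$ with $e\cdot\Gamma\bar g_i=1$, and put $y=e\cdot\Gamma d$. On $I$, both $x$ and $x+d$ are within $O(h)$ of $x^*(\tau)$. Also
\[
R=\big[f(x+d,u)-f(x,u)-Ad\big]+\sum_lw_l\big[g_l(x+d)-g_l(x)\big].
\]
Therefore, on $I$,
\begin{align*}
\dot y&=w_j+O\Big(|d|+h|w_j|+\sum_{l\ne j}|w_l|+|r|\Big),\\
e\cdot R&=y\,w_j+O\Big(|d|^2+h|d||w_j|+|d|\sum_{l\ne j}|w_l|\Big).
\end{align*}
By~\eqref{eq:facts}, the two error terms have $L_1(I)$ norms $O(h\sqrt\ell)$ and $O(h\ell)$, respectively. H\"older's inequality now gives
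\[
\int_I|y\dot y|\lesssim h^{1/q}\gamma(R)+h\ell\lesssim h^{2\kappa}\ell .
\]
On the other hand,
\[
\int_I|y\dot y|\ge\Big|\int_{y(\tau)}^{y(\tau+h)}|s|\,ds\Big|\ge\tfrac14\big(y(\tau+h)-y(\tau)\big)^2 .
\]
Since $\int_Iw_j=y(\tau+h)-y(\tau)+O(h\sqrt\ell)$, the lemma follows.
\end{proof}

We now come to the main result.

\begin{theorem}[\textbf{Cost of moving a switch}]\label{thm:lower}
Assume (B) or (C), and put $\mu_k=\int_\tau^{\tau+h}|a_j^k-a_j^*|$. For every $K>0$ there is $c>0$ such that the following holds for all small $h$. Suppose that
\begin{equation}\label{eq:warm}
z^1\in\mathcal N,\qquad\eps_1\le Kh^2,\qquad\mu_1\ge h/2 .
\end{equation}
Then, for any choice of radii,
\[
\mu_k\ge\mu_1/2\quad\text{and}\quad\eps_k\ge ch^2\qquad\text{for all }k\le c\,h^{-2\kappa}.
\]
If $K$ is large enough, pairs satisfying~\eqref{eq:warm} exist for every small $h$.
\end{theorem}

\begin{proof}
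On $I$, the function $a_j^*$ is identically $0$ or identically $1$. So $\mu_{k+1}-\mu_k=\pm\int_Iw_j^k$. Lemma~\ref{lem:B}, the Cauchy--Schwarz inequality and~\eqref{eq:accept} give
\[
|\mu_k-\mu_1|\le C_Kh^\kappa\sum_{l<k}\sqrt{\ell_l}\le C_Kh^\kappa\sqrt{kKh^2/\rho_0}.
\]
This is at most $h/4$ when $k\le ch^{-2\kappa}$ and $c$ is small. By~\eqref{eq:growth}, $\eps_k\gtrsim\mu_k^2$.

For existence, obtain $u^1$ from $u^*$ by setting $a_j=\frac12$ on $[\tau-h,\tau+h]$. Let $\Phi$ be the transition matrix of $A^*$. Then
\[
\xi:=x_{u^1}(T)-x^*(T)=\int\Phi(T,t)\,g_j(x^*(t),t)\,\delta a_j(t)\,dt+O(h^2)=O(h^2),
\]
because $\delta a_j$ has mean zero and its coefficient is Lipschitz. Put $x^1(t)=x_{u^1}(t)-t\xi/T$. The pair $(x^1,u^1)$ ends at $x^*(T)$, and its defect is uniformly $O(h^2)$. Thus $\eps_1\lesssim h^2$ and $\mu_1=h/2$.
\end{proof}

By~\eqref{eq:expand}, condition~\eqref{eq:warm} also covers the natural warm starts. These are feasible pairs in which the switch at $\tau$ is late by $h$, while the other switches and $b$ are within $O(h)$ of optimal.

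\begin{corollary}
Under (B) or (C), the number of successions that \texttt{SCvx} needs to halve $\mu_1$ from a start~\eqref{eq:warm} has exact order $h^{-2\kappa}$. Taking the supremum over all runs that start in $\mathcal N$, we have
\[
\sup\eps_k\asymp k^{-2q}\ \text{ under (B)},\qquad\sup\eps_k\asymp k^{-1}\ \text{ under (C)}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $\mu_k^2\lesssim\eps_k\lesssim k^{-1/\kappa}$, which yields the upper bounds. The lower bounds follow from Theorem~\ref{thm:lower}, where for a given large $k$ we take $h=(c/k)^{1/(2\kappa)}$.
\end{proof}

Under (C), every run is slow unless its iterates hit the optimal switching times exactly.

\begin{theorem}\label{thm:every}
Assume (C), and consider a run from $\mathcal N$ in which every $a_j^k$ is continuous at $\tau$. Then
\[
\sum_k\sqrt{\eps_k-\eps_{k+1}}=\infty .
\]
In particular, $\eps_k$ is not $O\big(1/(k\log^3k)\big)$.
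\end{theorem}

\begin{proof}
Since $a_j^*$ jumps by $1$ at $\tau$, we have $\|u^k-u^*\|_\infty\ge\frac12$ for all $k$. If the series converged, then $u^k$ would converge in $L_\infty$, by Lemma~\ref{lem:C} and~\eqref{eq:accept}. By Theorem~\ref{thm:upper} the limit would be $u^*$, a contradiction.

If $\eps_k\lesssim1/(k\log^3k)$, then the terms with $2^m\le k<2^{m+1}$ have sum at most $(2^m\eps_{2^m})^{1/2}\lesssim m^{-3/2}$. The series would then converge.
\end{proof}

\subsection{Restoring Geometric Convergence}

Sum penalties and trust regions in other norms are already in use~\cite{mao18,bonalli,malyuta}. The next theorem identifies a combination that removes both obstructions. After discretization, the constraint~\eqref{eq:tr2} is representable by second-order cones.

\begin{theorem}\label{thm:remedy}
Run \texttt{SCvx} from $z^1\in\mathcal N$ with $p=1$ and the trust region~\eqref{eq:tr2}. For any $m_b$ and any $g_j$, each succession involves finitely many rejections, and $\eps_{k+1}\le(1-c)\eps_k$ for a constant $c>0$.
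\end{theorem}

\begin{proof}
Scale the increment $\hat w$ of Lemma~\ref{lem:key} into the trust region. Then~\eqref{eq:dual} gives
\begin{equation}\label{eq:pred2}
\ell\gtrsim\min\{\omega^2,\varDelta\omega\}\ge\min\{\eps,\varDelta\sqrt\eps\}.
\end{equation}
By~\eqref{eq:ap1}, $\|d\|_\infty\lesssim\varDelta+\eps$. Integrating~\eqref{eq:R} gives $\gamma(R)\lesssim\varDelta^2+\eps^2$.

Put $\Theta=c_0\sqrt\eps$. For $\Theta/\alpha\le\varDelta\le\Theta$ we get $\gamma(R)/\ell\lesssim c_0+\eps/c_0$. Hence $\rho\ge\rho_1$, if first $c_0$ and then $\eps_0$ are chosen small. As in Theorem~\ref{thm:upper}, every radius tried at $z^k$ is at least $c_0\sqrt{\eps_k}/\alpha$. So $\ell_k\gtrsim\eps_k$, and~\eqref{eq:accept} finishes the proof.
\end{proof}

\begin{remark}
Neither change suffices alone. Situation (C) allows $p=1$. Under (B), Lemma~\ref{lem:B} and Theorem~\ref{thm:lower} remain true for the trust region~\eqref{eq:tr2}. Indeed, an accepted step has $\|w\|_1\lesssim\min\{\varDelta,\sqrt\eps\}$ by Lemma~\ref{lem:trap}. Then~\eqref{eq:pred2} gives $\|w\|_1^2\lesssim\ell$, so~\eqref{eq:facts} holds for regular steps. For short steps, \eqref{eq:pred2} gives $\|w\|_1\lesssim\ell\lesssim h\sqrt\ell$.
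\end{remark}

\begin{remark}
For $p>1$, the proof of~\eqref{eq:ap1} bounds minimizing sequences. The solution set of Problem~\ref{prob:C} at $z\in\mathcal N$ is then nonempty and weak* compact, so it has extreme points.

For $p=1$, the multiplier exists, and the bounds on $\ell$ hold, whether or not the infimum is attained. If $\omega\le\omega_0$, minimizing sequences have $\gamma(v)\to0$, and a weak limit is a solution. The alternative $\omega>\omega_0$ requires terminal constraints and $\varDelta\lesssim\eps$. Such radii do not occur in type A or in Theorem~\ref{thm:remedy}. Attainment is therefore an actual hypothesis only in type C with $p=1$, terminal constraints and the trust region~\eqref{eq:tr}.
\end{remark}

\section{AN EXPLICIT EXAMPLE}

In Theorem~\ref{thm:lower} the initial guess depends on the number of successions. This section exhibits both slow rates along single infinite runs. Let $T=2$ and $x(0)=0$, and consider
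\[
\text{minimize }x_2(2)\quad\text{s.t.}\quad\dot x_1=a,\quad\dot x_2=\big(t-\tfrac12-\tfrac12x_1\big)a+b^2,\quad a\in[0,1],\quad b\in[-1,1].
\]
We also consider the same problem with $b$ removed.

Let $a^*=\mathbf 1_{[0,1]}$, $b^*=0$ and $\mu=\int\delta a$. The cost of a feasible pair exceeds that of $z^*$ by
\[
G(a)-\mu^2/4+\|b\|_2^2,\qquad\text{where }G(a)=\int(t-1)\,\delta a\ge\mu^2/2 .
\]
Thus Assumptions~\ref{as:1}--\ref{as:4} hold, with $\sigma^*=t-1$ and $\Gamma\bar g_1=(0,-\frac12)$. We start from a feasible pair with $a^1=\mathbf 1_{[0,1+h]}$ and $\|b^1\|_2\le h$, and we use the trust region~\eqref{eq:tr}.

\begin{theorem}
Fix a sufficiently small $h>0$.
\begin{enumerate}
\item[(i)] Without $b$ and with $p>1$, we have $\eps_k\asymp k^{-2q}$ for all large $k$.
\item[(ii)] With $b$, with extreme solutions, and with any $p$, we have $0<\limsup_k k\,\eps_k<\infty$.
\end{enumerate}
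\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. There is no terminal constraint, so all steps are regular. We have $R=(0,-\frac12d_1w_a+w_b^2)$, so $\dot x_1^k=a^k$ for all $k$. Put $\mu_k=\int(a^k-a^*)$. The adjoint along $z^k$ is $(-\frac12\int_t^2a^k,\,1)$, and the switching function of the subproblem is $t-1-\mu_k/2$.

By~\eqref{eq:sign} and induction,
\[
a^k=1\ \text{on }[0,1+\mu_k/2],\qquad a^{k+1}\le a^k,\qquad0<\mu_k/2\le\mu_{k+1}\le\mu_k .
\]
Looking at the interval $[1,1+\mu_m/2]$, we see that for $m\le k$,
\begin{equation}\label{eq:block}
\sum_{l=m}^{k-1}\|w^l\|_\infty\le\tfrac12\quad\Longrightarrow\quad\mu_k\ge\mu_m/4 .
\end{equation}

(i) Let $\varDelta_l$ be the radius of the $l$th accepted step. For $t>1+\mu_l/2$, we have $w^l=-\min\{\varDelta_l,a^l\}$. Given $k$, let $m$ be the largest index with $\sum_{l=m}^{k-1}\varDelta_l\ge1$, or let $m=1$ if there is none. In either case, $a^k$ vanishes beyond $1+\mu_m$.

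The steps $m+1,\dots,k-1$ have total radius below $1$. They split into a block of total radius at most $\frac12$, at most one further step, and a second such block. A single step reduces $\mu$ by a factor of at most $2$, and by~\eqref{eq:block} a block reduces it by a factor of at most $4$. Hence $\mu_k\ge\mu_m/64$, and $a^k-a^*$ and $w^k$ are supported in $[1,1+64\mu_k]$.

Since $w^k=\dot d_1^k\le0$, we have $\|R^k\|_1=\frac14(\mu_k-\mu_{k+1})^2$. By~\eqref{eq:ratio} and~\eqref{eq:accept}, $\gamma(R^k)\lesssim\eps_k-\eps_{k+1}$. H\"older's inequality on the support gives
\begin{equation}\label{eq:exstep}
\mu_k-\mu_{k+1}\lesssim\mu_k^\kappa\sqrt{\eps_k-\eps_{k+1}} .
\end{equation}
Also,
\[
\eps_{k+1}\le G(a^{k+1})+C\gamma(R^k)\le64\mu_{k+1}^2+C'(\eps_k-\eps_{k+1}).
\]
With $\vartheta=C'/(1+C')$, this reads $\eps_{k+1}\le\vartheta\eps_k+64(1-\vartheta)\mu_{k+1}^2$.

We claim that $\eps_k\le128\mu_k^2$ for all $k$. This holds for $k=1$. If it holds for $k$, then~\eqref{eq:exstep} gives $\mu_{k+1}\ge(1-Ch^\kappa)\mu_k$. The last recursion then gives the claim for $k+1$, provided that $h$ is small.

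For large $k$ we can choose $m<k$ with $2\mu_k\le\mu_m\le4\mu_k$. Summing~\eqref{eq:exstep} from $m$ to $k-1$ gives
\[
\mu_k\le\mu_m-\mu_k\lesssim\mu_m^\kappa\sqrt{k\,\eps_m}\lesssim\mu_k^{1+\kappa}\sqrt k .
\]
Therefore $\eps_k\gtrsim\mu_k^2\gtrsim k^{-1/\kappa}=k^{-2q}$.

(ii) Suppose that $k\eps_k\to0$. By Lemma~\ref{lem:C} and~\eqref{eq:accept},
\[
\sum_{l=k}^{25k-1}\|w^l\|_\infty\lesssim\sqrt{k\eps_k}\to0 .
\]
So~\eqref{eq:block} gives $\mu_{25k}\ge\mu_k/4$ for all $k\ge k_0$. Along $k=25^mk_0$, we get $\mu_k\ge4^{-m}\mu_{k_0}>0$. But $\mu_k\lesssim\sqrt{\eps_k}\lesssim5^{-m}$, a contradiction.
\end{proof}

In these runs $a^k\to a^*$ in $L_1$, while $\|a^k-a^*\|_\infty=1$ for every $k$. So the norm $\|\cdot\|_\diamond$ in Theorem~\ref{thm:upper} cannot be replaced by the supremum norm used in~\cite{mao16}.

\section{CONCLUSIONS}

We have determined the local rate of continuous-time \texttt{SCvx} at regular solutions with switches. For the original algorithm, halving a switching error $h$ from a warm start takes order $1$, $1/h$ or $1/h^2$ successions, according to how the controls enter the dynamics. No rule for the radius improves these counts. Changing both the penalty norm and the trust region norm gives geometric convergence.

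Some cases remain open. If the $g_j$ depend on the state but $(\partial_xg_j)g_j$ vanishes at every switch, we have proved only the upper bound. The $1/k$ lower bound concerns curvature in $b$ that the linearization discards, so it does not cover a strongly convex cost retained in the subproblem. We have also not treated singular arcs, active state constraints, or controls that switch between points on a curved boundary.

\end{document}
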